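# Lazily Preconditioned Gauss–Newton Steps Are Optimal for Nonconvex Bilevel Optimization in Every Lower-Level Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When the lower level of a bilevel problem is nonconvex, it is commonly replaced by its stationarity condition. For this reformulation, Abolfazli, Sharifi, Fazlyab and Yazdandoost Hamedani [1] bring the squared KKT residual below $\epsilon$ with $\mathcal O(\epsilon^{-3})$ gradients and Hessian-vector products, without a regularity condition. We determine the exact order of the oracle complexity of this task when the lower-level Hessian blocks are Lipschitz. If the lower-level variable has dimension $m$ and at most $R\ge0$ calls may return these blocks in full, the complexity is

$$\Theta\Big(\epsilon^{-3/2}+\min\big\{\epsilon^{-7/4},\ \sqrt m\,\epsilon^{-9/8},\ \epsilon^{-9/4}/R\big\}\Big).$$

For the weaker stationarity criterion of [1], we likewise replace $\mathcal O(\epsilon^{-3/2})$ by a tight bound that lies between $\epsilon^{-5/4}$ and $\epsilon^{-11/8}$. The upper bounds are attained by a deterministic method that uses an outdated Hessian as a preconditioner. The lower bounds hold for all randomized algorithms and lose no logarithmic factor.

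## 1 Introduction

Hyperparameter tuning, data reweighting and adversarial training all ask for a decision $x$ whose quality depends on the solution $y$ of a second optimization problem. In its optimistic form, such a task reads

$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^m} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'} g(x,y'). \tag{BLO}$$

If $y$ holds the weights of a neural network, then $g(x,\cdot)$ is nonconvex and its global minimizers are out of reach. A tractable substitute is

$$\min_{z=(x,y)} f(z)\quad\text{s.t.}\quad h(z):=\|\nabla_y g(z)\|^2=0. \tag{1}$$

We ask how many derivative evaluations are needed to find an approximate KKT point of (1) when no constraint qualification is available. Throughout, $\epsilon$ bounds *squared* residuals, and all quoted rates are converted to this convention.

### 1.1 Existing Approaches for Solving the Reformulation

**Perturbed Gradient Methods:** These methods correct $-\nabla f$ by the smallest change that keeps $h$ under control [1, 2]. One step costs a gradient and a Hessian-vector product.

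**Penalty Methods:** These methods minimize $f+\lambda h$ for a large $\lambda$ [3]. The penalty function becomes increasingly ill-conditioned as $\epsilon$ decreases.

**Gauss–Newton Methods:** Linearizing the constraint map inside the penalty permits longer steps [4, 5, 6, 7]. Each step requires either the full Jacobian of $\nabla_y g$, which costs $m$ products, or an iterative solve.

### 1.2 Related Works

The closest work is [1]. From a nearly feasible start, it obtains an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-3/2})$ iterations and an $\epsilon$-KKT point in $\mathcal O(\epsilon^{-3})$ iterations; see Definition 2.1. Cao et al. [2] reach the first criterion in $\mathcal O(\epsilon^{-2})$ iterations from an arbitrary start. For general nonconvex constraints, Lin, Ma and Xu [3] obtain $\tilde{\mathcal O}(\epsilon^{-2})$ from a feasible start. Under a nonsingularity condition, which we do not assume, $\mathcal O(\epsilon^{-1})$ full Jacobians suffice [7].

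With a suitably tuned penalty, the prox-linear technique of [4, 5] leads to the two extreme cases of our upper bound: a new Jacobian at every step, or no Jacobian at all. We do not regard these two upper bounds as new.

Reusing second-order information has been analyzed for unconstrained minimization [8, 9] and for nonlinear equations [10]. Wu et al. [11] prove lower bounds on the trade-off between gradients and Hessians in unconstrained minimization. Table 1 summarizes the comparison, and Appendix A credits the tools we borrow.

| Method | $\epsilon$-stationary | $\epsilon$-KKT |
|---|---|---|
| Perturbed gradient [1] | $\mathcal O(\epsilon^{-3/2})$ | $\mathcal O(\epsilon^{-3})$ |
| Dynamic barrier [2], any start | $\mathcal O(\epsilon^{-2})$ | – |
| Proximal penalty [3] | – | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Gauss–Newton without reuse, cf. [4, 5] | $\mathcal O(\min\{\epsilon^{-11/8},m\epsilon^{-5/4}\})$ | $\mathcal O(\min\{\epsilon^{-7/4},m\epsilon^{-3/2}\})$ |
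| **This paper** | $\Theta(\epsilon^{-5/4}+\min\{\epsilon^{-11/8},\sqrt m\,\epsilon^{-15/16}\})$ | $\Theta(\epsilon^{-3/2}+\min\{\epsilon^{-7/4},\sqrt m\,\epsilon^{-9/8}\})$ |

*Table 1: Number of gradients and Hessian-vector products ($R=0$) without a regularity condition.*

### 1.3 Contribution

We improve both convergence theorems of [1] and show that the new rates are optimal for every $m$ and $R$. For $\epsilon$-KKT points, this has three consequences.

- The rate $\epsilon^{-3/2}$, which [1] obtains only under a regularity condition, holds without it whenever $m\le\epsilon^{-3/4}$. The dimension-free rate $\epsilon^{-7/4}$ is beaten whenever $m\ll\epsilon^{-5/4}$.
- In high dimension, $\Theta(\epsilon^{-3/4})$ full Hessians are necessary and sufficient for the rate $\epsilon^{-3/2}$. This is the square root of the number used by the standard Gauss–Newton method.
- Randomization, including any form of sketching, can save at most a constant factor.

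## 2 Preliminaries

### 2.1 Assumptions and Definitions

Write $c(z)=\nabla_y g(z)$ and let $J(z)=[\nabla^2_{yx}g(z)\ \ \nabla^2_{yy}g(z)]$ be its Jacobian, so that $\nabla h=2J^\top c$. Matrix norms are spectral unless marked otherwise. We set $\delta=\sqrt\epsilon$.

**Assumption 2.1 (Upper-level Objective).** The gradient $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le C_f$, where $C_f=\infty$ is allowed. The initial point satisfies $f(z_0)-\bar f\le\Delta$, where $\bar f=\inf f$. We put $\gamma=\min\{C_f,\sqrt{L\Delta}\}$.

**Assumption 2.2 (Lower-level Objective).** The map $c$ is differentiable, $\|J\|\le L_g$, and $J$ is $M$-Lipschitz.

The following two criteria are those of [1].

**Definition 2.1.** Suppose that $\|\nabla f(z)+\lambda\nabla h(z)\|^2\le\epsilon$ for some $\lambda\in\mathbb R$. We call $z$ an *$\epsilon$-KKT point* if also $h(z)\le\epsilon$, and an *$\epsilon$-stationary point* if also $\|\nabla h(z)\|^2\le\epsilon$.

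### 2.2 Oracle Model

An *ordinary call* takes a point $z$ and vectors $v,\nu$. It returns $f(z)$, $\nabla f(z)$, $c(z)$, $J(z)v$ and $J(z)^\top\nu$. A *full call* also returns the matrix $J(z)$. We count all calls and allow at most $R$ of them to be full.

For a penalty weight $\lambda>0$, define

$$\ell=L+4M\sqrt{\lambda\Delta},\qquad T=\frac{\ell\Delta}{\epsilon},\qquad \kappa=L_g\sqrt{\frac\lambda\ell},$$

$$\mathcal Q(\lambda)=T+\min\Big\{\kappa T,\ \sqrt m\,T^{3/4},\ \frac{T^{3/2}}R\Big\}, \tag{2}$$

with the convention $1/0=\infty$.

## 3 Proposed Method

We minimize $F=f+\lambda h$ through the linearized penalty model [4, 5, 6]

$$q_z(p)=f(z)+\langle\nabla f(z),p\rangle+\lambda\|c(z)+J(z)p\|^2+\frac\ell2\|p\|^2 .$$

Its Hessian is $A=\ell I+2\lambda J(z)^\top J(z)$. We minimize $q_z$ approximately by preconditioned conjugate gradients (PCG), always started at $p=0$. A product with $A$ costs two ordinary calls. The preconditioner is built from a stored matrix $\hat J$:

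$$\hat A=(1+2N^2)\,\ell I+2\lambda\hat J^\top\hat J .$$

**Choice of $N$:** A larger $N$ tolerates an older $\hat J$ but requires more PCG steps. We balance the two costs by taking

$$N=\max\Big\{1,\ \min\Big\{\kappa,\ \frac{\sqrt m}{T^{1/4}},\ \frac{6\sqrt T}{R}\Big\}\Big\},\qquad \eta=N\sqrt{\frac\ell\lambda}. \tag{3}$$

**Algorithm 1: Lazily Preconditioned Gauss–Newton Method**

1. **Input:** $\epsilon,\lambda>0$ and $z_0$ with $\lambda h(z_0)\le\Delta$.
2. **Initialization:** $\hat J=0$.
3. **For** $k=0,1,\dots$:
   - If $N<\kappa$, and either $k=0$ or $M\|z_k-\hat z\|>\eta$, *refresh*: set $\hat z=z_k$ and $\hat J=J(z_k)$. Use one full call if $N\ge6\sqrt T/R$, and $m$ ordinary calls otherwise.
   - Obtain $p_k$ from $\lceil3N\rceil$ PCG steps on $q_{z_k}$. Set $D_k=q_{z_k}(0)-q_{z_k}(p_k)$.
   - If $D_k>\epsilon/(48\ell)$, set $z_{k+1}=z_k+p_k$.
   - Otherwise, obtain $p$ from $\lceil N\log(4+T)\rceil$ PCG steps on $q_{z_k}$ and **return** $z_{\rm out}=z_k+p$.

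*Remark 3.1 (Implementation).* If $N\ge\kappa$, no matrix is stored. Otherwise, the Woodbury formula applies $\hat A^{-1}$ in $\mathcal O(m(n+m))$ operations, after $\mathcal O(m^2(n+m))$ operations per refresh. Our bounds count oracle calls and do not include this linear algebra.

As in [1], the start must be nearly feasible. If $g(x_0,\cdot)$ is bounded below, gradient descent in $y$ supplies such a start, and $\Delta$ refers to the resulting point.

## 4 Convergence Analysis

We first analyze Algorithm 1 for an arbitrary penalty weight. We then specialize the result to the two criteria and show that it is optimal for both.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and suppose that $\lambda h(z_0)\le\Delta$, $T\ge1$ and $\delta\le M\Delta/L_g$. Algorithm 1 stops after $\mathcal O(\mathcal Q(\lambda))$ calls, at most $R$ of which are full. The hidden constant is absolute, and*

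$$\|\nabla f(z_{\rm out})+\lambda\nabla h(z_{\rm out})\|^2\le\epsilon,\qquad f(z_{\rm out})+\lambda h(z_{\rm out})\le\bar f+2\Delta .$$

*Proof.* See Appendix B.1. ∎

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1 with $\lambda=3\gamma/\delta$ and $\delta\le\gamma$, the output is $\epsilon$-stationary. As $\epsilon\to0$, the number of calls is*

$$\mathcal O\big(\epsilon^{-5/4}+\min\{\epsilon^{-11/8},\ \sqrt m\,\epsilon^{-15/16},\ \epsilon^{-15/8}/R\}\big).$$

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1 with $\lambda=2\Delta/\epsilon$, the output is an $\epsilon$-KKT point. As $\epsilon\to0$, the number of calls is*

$$\mathcal O\big(\epsilon^{-3/2}+\min\{\epsilon^{-7/4},\ \sqrt m\,\epsilon^{-9/8},\ \epsilon^{-9/4}/R\}\big).$$

*Proof.* See Appendix B.2 for both corollaries. ∎

**Theorem 4.4.** *There is an absolute constant $c_*>0$ with the following property. For all positive $\Delta,L,C_f,L_g,M$ there is $\epsilon_0>0$ such that the statements below hold for all $\epsilon\le\epsilon_0$, $m\ge1$ and $R\ge0$.*

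*Consider a randomized algorithm that makes at most $Q$ calls, at most $R$ of them full. Suppose that it succeeds with probability at least $1/2$ on every instance that satisfies Assumptions 2.1 and 2.2, has $h(z_0)=0$, and has lower-level dimension $m$ and any upper-level dimension $n$.*

1. *If success means returning an $\epsilon$-stationary point, then $Q\ge c_*\mathcal Q(3\gamma/\delta)$.*
2. *If success means returning an $\epsilon$-KKT point, then $Q\ge c_*\mathcal Q(2\Delta/\epsilon)$.*

*Proof.* See Appendix B.3. ∎

The hard instance consists of about $T$ stages that must be completed in order. Each stage requires approximating a new vector in the kernel of a Gaussian matrix of size about $N^2\sqrt T$, which takes about $N$ products. The stages are grouped into about $\sqrt T/N$ phases, each with its own matrix. A matrix is replaced before the algorithm can learn it, and a full call reveals only one matrix.

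*Remark 4.1 (Scope).* Since the constants are absolute, the bounds also match in $\Delta$, $\gamma$, $L_g$ and $M$ for small $\epsilon$. The lower bound concerns the scalar multiplier in Definition 2.1. We do not claim it for the weaker notion that allows an arbitrary vector multiplier for $\nabla_yg=0$, nor for subclasses that satisfy a regularity condition.

## 5 Conclusion

We determined the oracle complexity of the stationarity reformulation of nonconvex bilevel optimization, up to constants, in terms of the accuracy, the lower-level dimension and the number of Hessian evaluations. A deterministic Gauss–Newton method with a rarely updated preconditioner is optimal in every regime, even among randomized algorithms. Our lower bound uses a large upper-level dimension, and we leave open the case in which both dimensions are small.

# Appendices

## A Discussion on Related Works

*Remark A.1.* We add two comments to Section 1.2.

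- *Assumptions.* Lipschitz continuity of $J$ is standard [16] but is not listed in [1]. The proofs there apply the descent lemma to $h$, so they need $\nabla h$ to be Lipschitz. This does not follow from their listed assumptions, but it does follow once $J$ is Lipschitz. Our upper bounds do not use their bounds on $\|\nabla f\|$ and $\|\nabla_yg\|$.
- *Tools.* Hiding a chain by a random rotation and a soft projection follows [12], and our gates adapt a device of [13]. The observation that the unexplored block of a Gaussian ensemble keeps its form under adaptive products is from [14]. Embedding a sequence of matrix problems in a smooth function also appears in [11].

## B Proofs

### B.1 Proof of Theorem 4.1

Let $\|p\|_A^2=p^\top Ap$. We abbreviate $c=c(z)$ and $J=J(z)$.

**Lemma B.1.** *If $F(z)\le\bar f+2\Delta$ and $q_z(p)\le q_z(0)$, then $\lambda\|c+Jp\|^2\le2\Delta$ and $F(z+p)\le q_z(p)$.*

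*Proof.* Smoothness gives $\bar f\le f(z+p)\le f(z)+\langle\nabla f(z),p\rangle+\frac L2\|p\|^2$. Since $q_z(p)\le\bar f+2\Delta$, it follows that

$$\lambda\|c+Jp\|^2+2M\sqrt{\lambda\Delta}\,\|p\|^2\le2\Delta .$$

This proves the first claim. Together with $\|c(z+p)\|\le\|c+Jp\|+\frac M2\|p\|^2$, it also gives

$$\lambda h(z+p)-\lambda\|c+Jp\|^2\le\lambda M\|c+Jp\|\|p\|^2+\frac{\lambda M^2}4\|p\|^4\le\Big(\sqrt2+\frac14\Big)M\sqrt{\lambda\Delta}\,\|p\|^2 .$$

The last expression is at most $\frac{\ell-L}2\|p\|^2$. Adding the bound on $f(z+p)$ completes the proof. ∎

**Lemma B.2.** *Suppose that $\|J-\hat J\|\le\eta$. Let $p^*$ minimize $q_z$ and let $p$ be the $j$-th PCG iterate. Then*

$$\|p-p^*\|_A\le2e^{-j/(2N)}\|p^*\|_A,\qquad q_z(0)-q_z(p)=\tfrac12\|p\|_A^2=\tfrac12\|p^*\|_A^2-\tfrac12\|p-p^*\|_A^2 .$$

*Proof.* We have $J^\top J\preceq2\hat J^\top\hat J+2\eta^2I$, and the same with $J$ and $\hat J$ exchanged. Since $\lambda\eta^2=N^2\ell$,

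$$A\preceq2\hat A,\qquad \hat A\preceq(1+6N^2)\ell I+4\lambda J^\top J\preceq7N^2A .$$

The preconditioned condition number is therefore at most $(4N)^2$. The classical PCG estimate bounds the relative error by $2\big(\frac{4N-1}{4N+1}\big)^j\le2e^{-j/(2N)}$. The identities hold because $p$ is the $A$-orthogonal projection of $p^*$ onto a subspace. ∎

*Proof of Theorem 4.1.* The bound $\|J(z_k)-\hat J\|\le\eta$ holds at every PCG run. If $N\ge\kappa$, this is because $\eta\ge L_g$. Otherwise it follows from the refresh rule. From $\ell^2\ge16M^2\lambda\Delta$ and $L_g\le M\Delta/\delta$, we also have

$$\kappa\le\frac{M\Delta}\delta\sqrt{\frac\lambda\ell}\le\frac{\sqrt T}4 . \tag{4}$$

**Iterations.** Initially $F(z_0)\le\bar f+2\Delta$. By Lemma B.1, each nonterminal iteration lowers $F$ by at least $D_k>\epsilon/(48\ell)$. Hence there are at most $96T$ such iterations. All PCG runs, including the last, cost $\mathcal O(TN)$ calls.

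**Refreshes.** In a nonterminal iteration, Lemma B.2 gives $\|p_k\|\le\sqrt{2D_k/\ell}\le10D_k/\delta$. The path of the iterates thus has length at most $20\Delta/\delta$. Refreshes occur only if $N<\kappa$, in which case $\eta<L_g\le M\Delta/\delta$. By (4), their number is at most

$$1+\frac{20M\Delta}{\delta\eta}\le\frac{21M\Delta}{\delta\eta}\le\frac{6\sqrt T}N .$$

If $N\ge6\sqrt T/R$, this number is at most $R$. Otherwise (3) forces $N^2\ge m/\sqrt T$, and the refreshes cost at most $6m\sqrt T/N\le6TN$ ordinary calls. The total is $\mathcal O(TN)=\mathcal O(\mathcal Q(\lambda))$.

**Output.** In the terminal iteration, $\|p_k-p^*\|_A\le\frac12\|p^*\|_A$. Therefore $\|p^*\|_A^2\le\frac83D_k\le\epsilon/(16\ell)$, and the final step satisfies $\|p\|\le\delta/(4\ell)$. By (4), $\|A\|\le\ell(1+2\kappa^2)\le\ell(4+T)/4$. Lemma B.2 then gives

$$\|\nabla q_{z_k}(p)\|\le\|A\|^{1/2}\|p-p^*\|_A\le\delta/4 .$$

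Use the subscript $+$ for values at $z_{\rm out}$. We have

$$\nabla F_+-\nabla q_{z_k}(p)=(\nabla f_+-\nabla f)-\ell p+2\lambda(J_+-J)^\top(c+Jp)+2\lambda J_+^\top(c_+-c-Jp).$$

By Lemma B.1, the norm of this difference is at most

$$\big(L+\ell+2M\sqrt{2\lambda\Delta}\big)\|p\|+\lambda L_gM\|p\|^2\le\frac\delta2+\frac{L_g\delta^2}{256M\Delta}\le\frac{3\delta}4 .$$

Thus $\|\nabla F_+\|\le\delta$. Lemma B.1 also gives $F_+\le\bar f+2\Delta$. ∎

### B.2 Proof of Corollaries 4.2 and 4.3

At the output, $f-\bar f\le2\Delta$ and $\lambda h\le2\Delta$.

Let $\lambda=3\gamma/\delta$. The inequality $\|\nabla f\|^2\le2L(f-\bar f)$ and Assumption 2.1 give $\|\nabla f\|\le2\gamma$. Hence $\|\nabla h\|\le(2\gamma+\delta)/\lambda\le\delta$. In this case $T=\Theta(\epsilon^{-5/4})$ and $\kappa=\Theta(\epsilon^{-1/8})$.

Let $\lambda=2\Delta/\epsilon$. Then $h\le\epsilon$, $T=\Theta(\epsilon^{-3/2})$ and $\kappa=\Theta(\epsilon^{-1/4})$.

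Substituting into (2) gives both rates. ∎

### B.3 Proof of Theorem 4.4

In this section, $C$ denotes absolute constants and $\asymp$ denotes equality up to absolute constants. The symbol $N$ is now a free integer parameter, chosen in Step 5. We write $\operatorname{pr}_X$ for the orthogonal projection onto $X$.

#### Step 1: Products reveal a Gaussian kernel slowly

**Lemma B.3.** *Let $G\in\mathbb R^{(d-K)\times d}$ have independent standard normal entries, with $K\le d/2$, and let $\Pi=\operatorname{pr}_{\ker G}$. Suppose that an algorithm, using randomness independent of $G$, adaptively requests $q\le d/2$ products of the form $Gv$ or $G^\top\nu$. There are orthonormal vectors $v_1,\dots,v_q$ such that, for each $i$:*

1. *$v_i$ is determined by $G$ and the first $i$ requests;*
2. *every $v$ for which $Gv$ is among the first $i$ requests lies in $X_i=\operatorname{span}(v_1,\dots,v_i)$;*
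3. *$\mathbb E\|\Pi v_i\|^2\le2K/d$.*

*Proof.* We also construct $i$-dimensional subspaces $Y_i\subset\mathbb R^{d-K}$ and reveal some extra information. Let $G_i:X_i^\perp\to Y_i^\perp$ be the corresponding block of $G$. We maintain two properties:

- (a) Given everything revealed, $G_i$ is standard Gaussian and the rest of $G$ is known.
- (b) $\operatorname{pr}_{X_i^\perp}(\ker G)\subset\ker G_i$.

Both hold for $i=0$.

For a request $Gv$, let $v_{i+1}$ be the normalized projection of $v$ onto $X_i^\perp$. Reveal $G_iv_{i+1}$, let $\nu_{i+1}$ be its normalization, and reveal $G_i^\top\nu_{i+1}$.

For a request $G^\top\nu$, let $\nu_{i+1}$ be the normalized projection of $\nu$ onto $Y_i^\perp$. Reveal $G_i^\top\nu_{i+1}$, let $v_{i+1}$ be its normalization, and reveal $G_iv_{i+1}$.

If the projection is zero, use a unit vector of that subspace chosen by a fixed rule. In both cases, add $v_{i+1}$ to $X_i$ and $\nu_{i+1}$ to $Y_i$. The request can now be answered. We exposed one row and one column of $G_i$, each in a direction determined by earlier information, so rotational invariance preserves (a).

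For (b), write $z\in\ker G_i$ as $tv_{i+1}+z'$ with $z'\perp v_{i+1}$. In the first case, $G_iz'=-tG_iv_{i+1}$ is parallel to $\nu_{i+1}$. In the second case, $v_{i+1}\perp\ker G_i$, so $t=0$ and $G_iz'=0$. Either way, $G_{i+1}z'=0$.

Since $v_{i+1}\in X_i^\perp$, property (b) gives

$$\|\Pi v_{i+1}\|=\max_{z\in\ker G,\ \|z\|\le1}\langle\operatorname{pr}_{X_i^\perp}z,v_{i+1}\rangle\le\|\operatorname{pr}_{\ker G_i}v_{i+1}\| .$$

The right side vanishes in the second case. In the first case, $\ker G_i$ is conditionally a uniform $K$-dimensional subspace of $X_i^\perp$. The expected square of the right side is then $K/(d-i)\le2K/d$. ∎

#### Step 2: The normalized instance

**Saturations.** Fix a smooth nondecreasing $\alpha:\mathbb R\to[0,1]$ with $\alpha=0$ on $(-\infty,0]$ and $\alpha=1$ on $[1,\infty)$. For $\varrho>0$, let

$$\pi_\varrho(v)=\frac v{\|v\|}\int_0^{\|v\|}\big(1-\alpha(t/\varrho-1)\big)\,dt .$$

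This map is the identity on the ball of radius $\varrho$. It is the gradient of a radial function $\Psi_\varrho\ge0$ with $\Psi_\varrho(0)=0$. It satisfies

$$\min\{\|v\|,\varrho\}\le\|\pi_\varrho(v)\|\le\min\{\|v\|,2\varrho\},\qquad\|\mathrm D\pi_\varrho\|\le1,\qquad\|\mathrm D^2\pi_\varrho\|\le C/\varrho .$$

Moreover, $\mathrm D\pi_\varrho(v)\,\pi_\varrho(v)$ equals $\pi_\varrho(v)$ times a number in $[0,1]$.

**Gates.** For a vector $v$ of any length, let

$$\mathfrak g_i(v)=\alpha(2-v_i)\Big[1-\alpha\big(\big\|(\alpha(3-v_1),\dots,\alpha(3-v_{i-1}))\big\|\big)\Big].$$

The first two derivatives of $\mathfrak g_i$ have norm at most $C$, because the inner map acts coordinatewise and $\alpha(\|\cdot\|)$ has bounded first and second derivatives. The gate and its derivatives vanish unless $i$ is the first index with $v_i\le2$. The gate equals $1$ if $v_1,\dots,v_{i-1}\ge3$ and $v_i\le1$.

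**Random data.** There are $P$ phases of $E$ consecutive stages, and the stages are numbered $l=1,\dots,D$ with $D=PE$. Let $N\ge2$, $K=E/\beta$ and $d=NK$. Here $\beta$ is a small absolute constant with $1/\beta\in\mathbb N$, fixed in Step 4. Put $\rho=10^{-3}$ and $\tau=10^{-5}$. Draw independently:

- for each phase $j$, a standard Gaussian $G^j\in\mathbb R^{(d-K)\times d}$ and a matrix $\Gamma_j\in\mathbb R^{d\times K}$ with independent $\mathcal N(0,1/K)$ entries;
- for each stage $l$, a uniform unit vector $a_l\in\mathbb R^K$;
- a uniform matrix $U\in\mathbb R^{n_0\times D}$ with orthonormal columns $U_l$, where $n_0$ is large.

Let $B_j=(20\sqrt d/K)\,G^j$ and $\Pi_j=\operatorname{pr}_{\ker B_j}$. Let $W_j=(B_j^\dagger)^\top\Gamma_j$, so that $\Gamma_j=\Pi_j\Gamma_j+B_j^\top W_j$. For a stage $l$ in phase $j$, put $o_l=\Pi_j\Gamma_ja_l$. Let $\mathcal G$ be the event that, for all $j$ and $l$,

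$$\|B_j\|\le60N,\quad\|\Gamma_j\|\le3\sqrt N,\quad\|\Pi_j\Gamma_j\|\le3,\quad\|W_j\|\le1,\quad\|o_l\|\ge\tfrac12 . \tag{5}$$

We use two consequences of [15, Propositions 10.1, 10.3 and 10.4].

- If $A$ is fixed and $\Gamma_0$ is standard Gaussian with $k$ columns, then $\|A\Gamma_0\|\le\|A\|_F+2\sqrt k\|A\|$, except with probability $e^{-k/2}$.
- If $K\ge4$, then $\|(G^j)^\dagger\|_F\le7\sqrt{d/K}$ and $\|(G^j)^\dagger\|\le6\sqrt d/K$, except with probability $5\cdot2^{-K}$.

These give the first four bounds in (5). The last follows from $K\|o_l\|^2\sim\chi^2_K$. Hence

$$\Pr(\mathcal G)\ge1-CDe^{-K/C}. \tag{6}$$

We next approximate $o_l$ by a vector that can be computed from products. Let $k$ be the least odd integer with $k\ge480N/\tau$, and let $\mathsf T_k$ be the Chebyshev polynomial. Define a polynomial $\mathsf p$ and a vector $b_l$ by

$$\mathsf p(x^2)=(-1)^{(k-1)/2}\,\frac{60N}{kx}\,\mathsf T_k\Big(\frac x{60N}\Big),\qquad b_l=\mathsf p(B_j^\top B_j)\Gamma_ja_l .$$

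Then $\mathsf p(0)=1$, and $|x\,\mathsf p(x^2)|\le\tau/8$ on $[0,60N]$. Computing $b_l$ takes at most $500N/\tau$ products with $G^j$ or its transpose. On $\mathcal G$,

$$\|b_l-o_l\|=\|\mathsf p(B_j^\top B_j)B_j^\top W_ja_l\|\le\tau/8. \tag{7}$$

Define $\psi_l(u)=\alpha\big(\langle b_l,\pi_4(u)\rangle/\tau-2\big)$. On $\mathcal G$ we have $\|b_l\|\le4$. We can therefore fix an absolute $\omega\in(0,10^{-4}]$ with $2\omega\|\nabla\psi_l\|\le10^{-6}$ on $\mathcal G$.

**The functions.** Let $S_0\ge4$ be a large absolute constant and let $S=\max\{E,S_0\}$. Put $S_l=S$ if $l$ is the last stage of a phase, and $S_l=S_0$ otherwise. Let $\zeta=\omega/(100S)$ and $\Omega=(\sqrt D+3)/\zeta$.

The variables are $u,w\in\mathbb R^d$ and $\xi\in\mathbb R^{n_0}$. Write $s=U^\top\pi_\Omega(\xi)$ and $\bar s_l=s_l/S_l$. The phase gates and stage gates are

$$\Lambda_j=\mathfrak g_j(\bar s_E,\bar s_{2E},\dots,\bar s_{PE}),\qquad\chi_{(j-1)E+i}=\Lambda_j\,\mathfrak g_i(\bar s_{(j-1)E+1},\dots,\bar s_{jE}).$$

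Define $V_l$ by $V_l(0)=0$ and

$$V_l'(t)=-\min\{(|t|-1)_+,\ 1,\ (3S_l+1-t)_+\}.$$

With $\bar a_l=(0,a_l)\in\mathbb R^{d-K}\times\mathbb R^K$, set

$$\Phi=\Psi_S(u)+\Psi_S(w)+\zeta\Psi_\Omega(\xi)+\sum_lV_l(s_l)-\sum_l\chi_l\big[\langle\bar a_l,\pi_4(w)\rangle+\omega\,\psi_l(u)\arctan s_l\big],$$

$$H=\sum_j\Lambda_j\begin{pmatrix}B_j\\ \rho\,\Gamma_j^\top\end{pmatrix}\pi_S(u)\in\mathbb R^d .$$

Both functions vanish at the origin. At any point, at most one term in each gated sum has a nonzero value or derivative. The first and second derivatives of $\Lambda_j$ in $s$ are bounded by $C/S$ and $C/S^2$. Also, $V_l\ge-3S_l$, $\sum_lS_l\le2S_0D$ and $\Omega\ge S\sqrt D$. The chain rule therefore gives, on $\mathcal G$,

$$\begin{gathered}\Phi\ge-CD,\qquad\|\nabla\Phi\|\le C(S+\sqrt D),\qquad\operatorname{Lip}(\nabla\Phi)\le C,\\ \|\mathrm DH\|\le CN,\qquad\operatorname{Lip}(\mathrm DH)\le CN/S .\end{gathered}\tag{8}$$

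We also use a *plain instance*, in which $E=1$ and $\psi_l\equiv1$. It has no variables $u,w$, no matrices other than $U$, and no map $H$. The bounds on $\Phi$ in (8) still hold, and $\mathcal G$ is the sure event.

#### Step 3: Every solution finishes the last stage

**Lemma B.4.** *Assume $\mathcal G$, and let $1/S_0$ and $N/S$ be below a sufficiently small absolute constant. Suppose that $\mu\in\mathbb R^d$ and $|\theta|\le10^{-4}$ satisfy*

$$w-H=\theta\mu,\qquad\|\nabla\Phi+\mathrm D(w-H)^\top\mu\|\le\omega/100 . \tag{9}$$

*Then $s_D>3S$. In the plain instance, the same conclusion follows from $\|\nabla\Phi\|\le\omega/100$.*

*Proof.* **Bounds on $u$, $w$ and $\mu$.** The $w$-component of (9) gives $\|\mu+\pi_S(w)\|\le2$. With $x=\|\pi_S(w)\|$, it follows that

$$\langle\mu,H\rangle=\langle\mu,w\rangle-\theta\|\mu\|^2\le(2-x)\|w\|+10^{-4}(x+2)^2 .$$

If $\|w\|<4$, then $x=\|w\|$ and the right side is at most $2$. If $\|w\|\ge4$, then $4\le x\le\|w\|$ and it is at most $-1$.

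By the choice of $\omega$, the $u$-component of (9) reads

$$\pi_S(u)=(\mathrm D_uH)^\top\mu+e,\qquad\|e\|\le10^{-5}. \tag{10}$$

Take the inner product with $\pi_S(u)$. For some $\iota\in[0,1]$, we get

$$\|\pi_S(u)\|^2=\iota\langle\mu,H\rangle+\langle e,\pi_S(u)\rangle .$$

Thus $\|\pi_S(u)\|\le2$, which implies $\|u\|\le2$ and allows $\iota=1$. The same identity now gives $\langle\mu,H\rangle>-1$. Consequently $\|w\|<4$, $\|\mu\|\le6$ and $\|H\|\le5$.

**The open gate.** Consider the gradient in $s$ of $\Phi-\zeta\Psi_\Omega-\langle\mu,H\rangle$. The terms that differentiate a gate have norm at most $C/S_0+CN/S\le\omega/50$. The whole gradient therefore has norm at most $\sqrt D+1$.

The $\xi$-component of (9) now gives $\zeta\|\pi_\Omega(\xi)\|\le\sqrt D+2$. Hence $\|\xi\|<\Omega$ and $s=U^\top\xi$. Multiplying that component by $U^\top$ yields, for every $l$,

$$\Big|V_l'(s_l)-\frac{\omega\chi_l\psi_l(u)}{1+s_l^2}+\zeta s_l\Big|\le\frac{3\omega}{100}.$$

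Call stage $l$ *unfinished* if $s_l\le3S_l$. For such a stage, $\zeta s_l\le3\omega/100$. Since $V_l'\le0$, we obtain

$$|V_l'(s_l)|+\frac{\omega\chi_l\psi_l(u)}{1+s_l^2}\le\frac\omega{10}. \tag{11}$$

In particular, every unfinished stage has $|s_l|<2$.

Suppose that $s_D\le3S$. Let $j$ be the first phase whose last stage is unfinished, and let $l$ be the first unfinished stage of that phase. Then $\Lambda_j=\chi_l=1$, and (11) gives $\psi_l(u)\le1/2$. In the plain instance, this is already a contradiction.

**The kernel equation.** Split $\mu=(\mu_1,\mu_2)\in\mathbb R^{d-K}\times\mathbb R^K$. The $w$-component of (9), together with $w=H+\theta\mu$, gives $\|\mu-\bar a_l+H\|\le10^{-3}$. By (5),

$$\|\Gamma_j^\top u\|\le3\|u\|+\|B_ju\|\le11 .$$

Hence $\|\mu_2-a_l\|\le0.012$. Equation (10) now reads $u=B_j^\top\mu_1+\rho\Gamma_j\mu_2+e$. Since $o_l\in\ker B_j$ and $\frac12\le\|o_l\|\le3$,

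$$\langle o_l,u\rangle=\rho\langle o_l,\Pi_j\Gamma_j\mu_2\rangle+\langle o_l,e\rangle\ge\rho\big(\tfrac14-9\cdot0.012\big)-3\cdot10^{-5}\ge10\tau .$$

By (7), $\langle b_l,u\rangle\ge3\tau$. Thus $\psi_l(u)=1$, a contradiction. ∎

#### Step 4: The last stage is expensive to reach

A normalized ordinary call returns $\Phi$, $\nabla\Phi$, $H$, $\mathrm DH\,v$ and $\mathrm DH^\top\nu$ at a chosen point. A normalized full call also returns $\mathrm DH$.

**Lemma B.5.** *Let $\beta$ be sufficiently small and $n_0$ sufficiently large. Suppose that a randomized algorithm makes fewer than $\beta ND/3$ normalized calls, at most $P/2$ of them full. Then its output satisfies $\Pr(\mathcal G\text{ and }s_D>1)\le1/5$. In the plain instance, the same holds for fewer than $D$ calls of either kind.*

*Proof.* **An idealized game.** Extend the algorithm to arbitrary oracle answers, keeping its budgets. The game starts in stage $1$. A call made in stage $l$ of phase $j$ *completes* the stage if $\psi_l(u)\ne0$ at the queried point, and the next call then belongs to stage $l+1$. The game stops when stage $D$ is completed. Each call is answered from the instance with the following changes:

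- The terms with gates $\chi_{l'}$ for $l'>l$, and $\Lambda_{j'}$ for $j'>j$, are deleted.
- The columns $U_{l'}$ for $l'>l$ are replaced by zero.
- If the call does not complete the stage, $U_l$ and $\psi_l$ are also replaced by zero.

Suppose that the queried point has $|s_{l'}|\le1$ for all $l'\ge l$. Then the deleted gates and the functions $V_{l'}$ for $l'\ge l$ vanish together with their gradients. The remaining gates are locally independent of these coordinates. Also, $\psi_l(u)=0$ implies $\nabla\psi_l(u)=0$. The idealized answer therefore equals the true answer, even for a full call.

The *game frozen at $l$* is the same game, except that no call is declared to complete stage $l$. It uses neither $b_l$ nor $U_l,\dots,U_D$. Its queries agree with those of the idealized game through the last call of stage $l$. Its output agrees as well if the algorithm stops in that stage.

Conditionally on the data used by the frozen game, each $U_{l'}$ with $l'\ge l$ is a uniform unit vector in a subspace of dimension at least $n_0-D$. At each query and at the output, Markov's inequality gives

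$$\Pr(|s_{l'}|>1)\le\frac{4\Omega^2}{n_0-D}.$$

Take a union bound over $l$, $l'$ and the at most $ND+1$ points, and choose $n_0$ large. Outside an event of probability $1/10$, the true and idealized runs coincide until the game stops, and the output has $s_D\le1$ unless all stages are completed.

In the plain instance, completing all stages takes $D$ calls, which proves that case.

**Cheap stages are rare.** In the idealized game, call stage $l$ of phase $j$ *cheap* if:

- the earlier stages of phase $j$ took at most $EN$ calls in total;
- stage $l$ is completed within $\beta N$ calls;
- none of these calls is full.

We simulate the game frozen at $l$ by an algorithm that accesses $G^j$ only through products and knows all the other independent data. Earlier phases need no such product. An ordinary call in phase $j$ needs three, one of which is $G^j\pi_S(u)$. Each earlier vector $b_{l'}$ of this phase needs at most $500N/\tau$.

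Abort the simulation if a full call occurs in phase $j$ or either call limit would be exceeded. Pad with zero requests so that exactly $q_0=(3+500/\tau)EN$ products precede stage $l$ and exactly $q_1=3\lfloor\beta N\rfloor$ follow. Since $EN=\beta d$, we have $q_0+q_1\le d/2$ for small $\beta$. Let $v_i$ and $X_i$ be given by Lemma B.3, and put $X=X_{q_0+q_1}$.

Suppose that $\mathcal G$ holds and stage $l$ is cheap. Its completing query satisfies $\langle b_l,\pi_4(u)\rangle>2\tau$. Since $\|\pi_4(u)\|\le8$, (7) gives $\langle o_l,\pi_4(u)\rangle>\tau$. The vector $\pi_4(u)$ is parallel to $\pi_S(u)\in X$. Therefore

$$\|\operatorname{pr}_Xo_l\|>\tau/8. \tag{12}$$

The vector $a_l$ is not used before stage $l$, so it is independent of $(G^j,\Gamma_j,X_{q_0})$. On the event $\mathcal E=\{\|\Pi_j\Gamma_j\|\le3\}$, averaging over $a_l$ gives

$$\mathbb E_{a_l}\|\operatorname{pr}_{X_{q_0}}o_l\|^2=\frac1K\|\operatorname{pr}_{X_{q_0}}\Pi_j\Gamma_j\|_F^2\le\frac9K\sum_{i\le q_0}\|\Pi_jv_i\|^2 .$$

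For $i>q_0$, we have $\langle v_i,o_l\rangle^2\le9\|\Pi_jv_i\|^2$ on $\mathcal E$. Lemma B.3 now yields

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\operatorname{pr}_Xo_l\|^2\big]\le18\Big(\frac{q_0}d+\frac{q_1}N\Big)\le18\Big(6+\frac{500}\tau\Big)\beta .$$

By (12) and Markov's inequality, we can fix $\beta$ so that $\Pr(\mathcal G\text{ and stage }l\text{ is cheap})\le1/100$ for every $l$. Hence, with probability at most $1/10$, $\mathcal G$ holds and more than $D/10$ stages are cheap.

**Counting calls.** Suppose that all stages are completed and at most $D/10$ of them are cheap. Consider a phase with no full call and with $k$ stages that are not cheap. Either it takes more than $EN$ calls, or each of those $k$ stages takes more than $\beta N$ calls. In both cases it takes at least $\beta Nk$ calls.

At least $P/2$ phases have no full call. The total is therefore at least $\beta N(D/2-D/10)$, which exceeds the budget. Adding the two exceptional probabilities proves the lemma. ∎

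#### Step 5: Scaling to a bilevel problem

Let $\lambda$ be the weight in the relevant part of Theorem 4.4. Put $M_1=M/C_1$ for a large absolute constant $C_1$, and define

$$\vartheta=\sqrt{\frac\Delta\lambda},\qquad\sigma=\frac{8\gamma\vartheta}\Delta,\qquad\sigma_1=\sqrt{2\cdot10^4M_1\vartheta},\qquad r=\frac{1600\,\delta\vartheta}{\omega M_1\Delta},\qquad Z=\frac{\sigma_1}{M_1r}.$$

As $\epsilon\to0$, the quantities $\vartheta,\sigma,\sigma_1$ tend to zero and $T\to\infty$. For small $\epsilon$ we have $\ell\asymp M\Delta/\vartheta$, and hence

$$Z^2\asymp\frac\vartheta{M_1r^2}\asymp T,\qquad\kappa\asymp\frac{L_g}{\sigma_1}. \tag{13}$$

**The instance.** The upper-level variable is $x=(t,ru,rw,r\xi)$ with $t\in\mathbb R$, and $z_0=0$. Let

$$c_0=\sigma t-M_1r^2\Phi,\qquad c(x)=\big(c_0,\ \sigma_1r(w-H),\ 0,\dots,0\big)\in\mathbb R^m,\qquad g(x,y)=\langle y,c(x)\rangle .$$

In the plain instance, the middle block is absent. In both cases $\nabla_yg=c$ and $h(z_0)=0$.

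Let $f$ depend only on $t$, with $f'(t)=\gamma$ for $t\ge-\Delta/(2\gamma)$. To the left of this point, $f'$ falls linearly to zero at rate $L$ and then stays zero. Then $f(z_0)-\bar f=\Delta/2+\gamma^2/(2L)\le\Delta$, so Assumption 2.1 holds. Each call to this bilevel instance can be answered by one normalized call of the same kind.

**Parameters.** Let

$$N_*=\min\Big\{\kappa,\ \frac{\sqrt m}{T^{1/4}},\ \frac{\sqrt T}{R+1}\Big\}.$$

By (4), $\mathcal Q(\lambda)\asymp T(1+N_*)$, including when $R=0$. Choose small absolute constants $c_2$ and then $c_3$, and set $N=\lfloor c_3N_*\rfloor$.

If $N\ge2$, use the instance with matrices and take $E=\lceil NZ\rceil$. Otherwise use the plain instance, where $E=1$. In both cases take $P=\lfloor c_2Z^2/E\rfloor$. By (8) and (13), a small $c_2$ ensures that, on $\mathcal G$,

$$M_1r^2\Phi\ge-2\vartheta . \tag{14}$$

Suppose that $N\ge2$. For small $c_3$ and small $\epsilon$, the following hold.

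- Since $Z^2/E\asymp\sqrt T/N\ge(R+1)/c_3$, we have $P\ge2(R+1)$ and $D\asymp T$.
- Since $d\le CN^2\sqrt T\le Cc_3^2m$, we have $d+1\le m$.
- We have $S=E$ and $N/S\le1/Z$, so Lemma B.4 applies.
- Since $K\ge Z$ and $D\le Z^2$, (6) gives $\Pr(\mathcal G)\ge0.9$.

On $\mathcal G$, (8) and (13) also give

$$\|J\|\le\sigma+CM_1r(S+\sqrt D)+C\sigma_1N\le\sigma+C\sigma_1N\le L_g,$$

$$\operatorname{Lip}(J)\le CM_1+C\,\frac{\sigma_1N}{rS}\le CM_1\le M .$$

Thus Assumption 2.2 holds. In the plain instance, $D\asymp T$, $\|J\|\le\sigma+C\sigma_1\le L_g$ and $\operatorname{Lip}(J)\le M$ for small $\epsilon$. None of these smallness conditions on $\epsilon$ involves $m$ or $R$.

**Every solution has $s_D>1$.** Assume $\mathcal G$, and let $z$ satisfy the relevant criterion with some multiplier $\lambda'\in\mathbb R$.

For an $\epsilon$-KKT point, $|c_0|\le\delta=\sqrt2\,\vartheta$. For an $\epsilon$-stationary point, $2\sigma|c_0|=|\partial_th|\le\delta=3\gamma\vartheta^2/\Delta$. In both cases, $|c_0|\le2\vartheta$.

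By (14), $\sigma t\ge-4\vartheta$. Therefore $t\ge-\Delta/(2\gamma)$ and $f'(t)=\gamma$. The $t$-component of the residual gives $|\gamma+2\lambda'\sigma c_0|\le\delta\le\gamma/2$ for small $\epsilon$. Hence

$$\nu_0:=-2\lambda'c_0\ge\frac\gamma{2\sigma}=\frac\Delta{16\vartheta}.$$

In particular, $c_0\ne0$. The remaining $x$-components of $\nabla f+\lambda'\nabla h$ equal

$$\nu_0M_1r\big[\nabla\Phi+\mathrm D(w-H)^\top\mu\big],\qquad\text{where}\quad\mu=\frac{w-H}\theta,\quad\theta=-\frac{M_1c_0}{\sigma_1^2}.$$

In the plain instance, the bracket is just $\nabla\Phi$. We have $|\theta|\le10^{-4}$ and $\delta/(\nu_0M_1r)\le\omega/100$. Lemma B.4 gives $s_D>3S>1$.

**Conclusion.** An algorithm as in Theorem 4.4 therefore achieves

$$\Pr(\mathcal G\text{ and }s_D>1)\ge0.9\cdot\tfrac12>\tfrac15 .$$

By Lemma B.5, $Q\ge\beta ND/3$ if $N\ge2$, and $Q\ge D$ otherwise. In the second case, $N_*<2/c_3$. In both cases, $Q$ is at least an absolute constant times $T(1+N_*)\asymp\mathcal Q(\lambda)$. ∎

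*Remark B.1 (Bounded lower-level gradient).* Part 2 of Theorem 4.4 remains true if $\nabla_yg$ must also be bounded, as in [1]. Replace $c$ by $\pi_\varrho\circ c$ with $\varrho=L_g^2/M$. This bounds $\|\nabla_yg\|$ by $2\varrho$ and multiplies the Lipschitz constant of $J$ by at most an absolute constant, which is absorbed by rescaling $M$. For $\delta<\varrho$, the $\epsilon$-KKT points are unchanged. Each new ordinary call is answered by two old ordinary calls, and each new full call by one old full call.
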